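# Worst-Case Conditioning of the K-Linear Mappings for Canonical Polyadic Decomposition When a Mode Rank Equals the Rank

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Let $\mathcal T\in\mathbb C^{I\times J\times I_3}$ have the Canonical Polyadic Decomposition (CPD)

$$\mathcal T=\sum_{r=1}^R a_r\otimes b_r\otimes c_r,\qquad \|a_r\|=\|b_r\|=1,\tag{1}$$

with $2\le I\le J$ and $R=\operatorname{rank}_3(\mathcal T)\ge2$. De Lathauwer [1] computes (1) from the null space of a matrix $\bar P$ built from a $K$-linear mapping, and proposes to reach more decompositions by raising $K$. We ask how well conditioned this null space is, compared with the decomposition itself.

We measure the former by the gap $g_K$, the $(R+1)$th smallest singular value of $\bar P$. We measure the latter by a margin $\mu\in[0,1]$, which is positive precisely when (1) is unique over $\mathbb C$ and has a finite condition number.

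Contributions:

- For every decomposition with $\mu>0$ and every $K\ge I$, a lower bound on $g_K$ of order $\mu^I$, up to a logarithm. The constant is explicit, independent of $J$, and polynomial in $R$ for fixed $I$.
- The same bound for a multilinear version of the alternative, unsymmetrized mapping of [1]. Both mappings succeed at $K=I$ if $\mu>0$, and at no $K$ if $\mu=0$.
- Optimality of the exponent for $I\ge3$. For every $\alpha<I$ there are decompositions of a fixed size, with $\mu\to0$, such that $g_K=o(\mu^\alpha)$ for every fixed $K$.
- Consequences for approximate decompositions. For fixed size and $K\ge I$, the null space is found accurately when the noise is small compared with $\mu^I$. For $I\ge3$ the exponent is again optimal, although the terms remain determined up to noise of order $\mu$.

**Preceding work.** The case $K=2$ is the algorithm of [2]. Higher levels were developed in [3], where success up to the generic uniqueness bound $R\le(I-1)(J-1)$ was checked numerically for $R\le24$. Generic guarantees for $K=2$ are proved in [4, 5]. The closest result is [6, Theorem 1.10]: for subspaces that contain *no* rank-1 matrix, level $I$ certifies this fact, and is needed in the worst case. That theorem concerns ranks and gives no bound on singular values.

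The singular value bounds that we know of are for randomly perturbed inputs [7, 8]. Instability has been shown for pencil-based CPD algorithms [9] and for algebraic polynomial solvers [10].

Our exponent is of Briançon–Skoda type [11]. The integral identity in Section 3 is a Gaussian form of Berndtsson's division formula [12], whose use for Briançon–Skoda estimates is known; see [13]. Estimates for Bézout's identity in one variable are in [14]. What we add is a version for matrix-valued data in $I$ variables, with polynomial constants, and a way to apply it when rank-1 matrices are present.

## 2 Margin and gap

Norms of vectors, matrices and tensors are Euclidean, and norms of linear mappings are operator norms. Put $n=I-1$ and

$$E_r=a_rb_r^T,\qquad X(z)=\sum_r z_rE_r,\qquad V=\operatorname{span}(E_1,\dots,E_R).$$

The assumption on the mode rank implies that the $E_r$ are linearly independent, that the $c_r$ are too, and that $V$ is spanned by the slices of $\mathcal T$. Let $\nu>0$ be the smallest singular value of $z\mapsto X(z)$. Then $\nu\|z\|\le\|X(z)\|\le\sqrt R\|z\|$.

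Let $\operatorname{res}(X)$ be the distance from $X$ to the matrices of rank at most 1. Let $\operatorname{res}(z)$ be the norm of $z$ after an entry of largest modulus is deleted. The *margin* is

$$\mu=\inf_{\operatorname{res}(z)>0}\frac{\operatorname{res}(X(z))}{\operatorname{res}(z)}.\tag{2}$$

A vector with two nonzero entries shows that $\mu\le1$. The condition number of (1) is finite when the tangent spaces to the manifold of rank-1 tensors at the $R$ terms form a direct sum [15].

**Lemma 1** *We have $\mu>0$ if and only if (1) is unique over $\mathbb C$ and has a finite condition number.*

*Proof.* Uniqueness holds if and only if every rank-1 matrix in $V$ is a multiple of some $E_r$ [16]. This follows from $\mu>0$, so we may assume it. The quotient in (2) can then approach zero only near a coordinate axis.

Let $L_r=\{a_ry^T+xb_r^T\}$. For $z=e_r+v$ with $v_r=0$ and $v$ small,

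$$\operatorname{res}(z)=\|v\|,\qquad \operatorname{res}(X(z))=\operatorname{dist}(X(v),L_r)+O(\|v\|^2).$$

Hence $\mu>0$ if and only if $V\cap L_r=\mathbb CE_r$ for all $r$.

A relation between tangent vectors reads $\sum_r(Y_r\otimes c_r+E_r\otimes c_r')=0$ with $Y_r\in L_r$. It forces $Y_r\in V$. If every $Y_r$ is a multiple of $E_r$, then all summands vanish. Conversely, $Y=\sum_sz_sE_s\in L_r\setminus\mathbb CE_r$ gives the nontrivial relation $Y\otimes c_r=\sum_sE_s\otimes z_sc_r$. ∎

On $(\mathbb C^{I\times J})^{\otimes K}$, let $\tau_{kl}$ exchange the row indices of factors $k$ and $l$. Let $\mathsf S_K$ be the space of tensors fixed by all $\tau_{kl}$. It contains $\mathsf N_K=\operatorname{span}(E_1^{\otimes K},\dots,E_R^{\otimes K})$. We call $\mathcal Z\in V^{\otimes K}$ *symmetric* if it is invariant under permutations of its $K$ factors.

Up to a scalar, the symmetrized mapping of [1] sends a symmetric $\mathcal Z$ to $\mathcal Z-\tau_{12}\mathcal Z$. Let $\bar P$ be the matrix of this mapping in orthonormal bases. Then

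$$g_K=\min_{\mathcal Z\in V^{\otimes K}\setminus\mathsf N_K,\ \mathcal Z\text{ symmetric}}\frac{\|\mathcal Z-\tau_{12}\mathcal Z\|}{\operatorname{dist}(\mathcal Z,\mathsf N_K)}.$$

The algorithm of [1] requires that the null space be $\mathsf N_K$, that is, $g_K>0$.

The alternative mapping $\Psi^{(3)}$ of [1] is not trilinear as printed, because each block omits one argument. If the missing factor is restored and the slices are transposed, its blocks become $\mathcal Z-\tau_{kl}\mathcal Z$, with no symmetry imposed on $\mathcal Z$. Accordingly we put

$$h_K=\min_{\mathcal Z\in V^{\otimes K}\setminus\mathsf N_K}\frac{\max_{k<l}\|\mathcal Z-\tau_{kl}\mathcal Z\|}{\operatorname{dist}(\mathcal Z,\mathsf N_K)}.$$

**Theorem 1** *For every $K\ge2$,*

$$h_K\le g_K\le 2\sqrt R\,\mu/\nu^2.\tag{3}$$

*If $\mu>0$ and $K\ge I$, then*

$$h_K\ \ge\ \frac{1}{I^{5/2}\sqrt{K\log(9R/\mu)}}\left(\frac{\mu}{9R^{3/2}}\right)^{I}.\tag{4}$$

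*Proof of (3).* For symmetric $\mathcal Z$ all the norms $\|\mathcal Z-\tau_{kl}\mathcal Z\|$ agree, so $h_K\le g_K$. If $X=X(z)$ has singular values $s_i$, then

$$\|X^{\otimes2}-\tau_{12}X^{\otimes2}\|^2=2\Big(\|X\|^4-\sum_is_i^4\Big)\le4\|X\|^2\operatorname{res}(X)^2.$$

The off-diagonal part of $z\otimes z$ has norm at least $\|z\|\operatorname{res}(z)$, and $\mathsf N_K\subset\mathsf N_2\otimes V^{\otimes(K-2)}$. Therefore

$$\operatorname{dist}(X^{\otimes K},\mathsf N_K)\ge\nu^2\|z\|\operatorname{res}(z)\|X\|^{K-2}.$$

Taking $\mathcal Z=X^{\otimes K}$ gives (3). ∎

Inequality (4) is proved in Sections 3 and 4.

**Remark 1.** For fixed $I,J,R$ and $K\ge I$, we have $h_K\ge c\mu^I$ with a nonexplicit constant $c>0$. Indeed, $f(u)=\inf\{h_K:\mu\ge u\}$, with the infimum over all decompositions of this size, is semialgebraic, positive and nondecreasing. Thus $f(u)\sim c'u^\alpha$ as $u\to0$, and (4) forces $\alpha\le I$.

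**Example 1.** Let $I=3$. The trilinear mapping of [1] finds every decomposition (1) that is unique and has a finite condition number. No larger $K$ finds any other. No genericity is needed, so the case $a_r=b_r$ is included.

For $R\le2(J-1)$, a generic decomposition is unique (see [3]). Summation of the terms is then generically finite-to-one, so its differential is generically injective and $\mu>0$. This proves for all $J$ what [1] verifies numerically for size $3\times7\times12$. It proves the same for the multilinear alternative mapping.

## 3 Integral estimate

For $a\in\mathbb C^I$ and a matrix $Y$ with $I$ rows, let $a\wedge Y$ be the vector with entries $a_iy_{i'j}-a_{i'}y_{ij}$, $i<i'$. For $\|a\|=1$,

$$\|a\wedge Y\|=\|(\mathrm{Id}-aa^H)Y\|,\qquad\text{and hence}\qquad\min_{\|a\|=1}\|a\wedge Y\|=\operatorname{res}(Y).$$

We write $\mathbb E$ for the uniform average over unit vectors $a\in\mathbb C^I$.

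**Theorem 2** *Let $F:\mathbb C^R\to\mathbb C^{I\times J}$ be linear, with $\operatorname{rank}F(z)\ge2$ for all $z\ne0$. Put*

$$w_r(a)=\max_{z\ne0}\frac{|z_r|}{\|a\wedge F(z)\|}.$$

*Then the entries of every $\mathcal X\in(\mathbb C^R)^{\otimes I}$ satisfy*

$$|x_{r_1\dots r_I}|\le(4\sqrt R)^{n}\Big(\mathbb E\prod_{k=1}^Iw_{r_k}(a)^2\Big)^{1/2}\operatorname{dist}(F^{\otimes I}\mathcal X,\mathsf S_I).\tag{5}$$

*Proof.* Fix $r_1,\dots,r_I$. We construct a linear functional $\Lambda$ that vanishes on $\mathsf S_I$ and sends $F^{\otimes I}\mathcal X$ to $x_{r_1\dots r_I}$. We then bound its norm.

*Step 1: coordinate functionals.* Define the matrix $M(a)$ by $M(a)z=a\wedge F(z)$. It is linear in $a$ and has full column rank for $a\ne0$. Let $u_k(a)$ be row $r_k$ of the pseudoinverse $M(a)^\dagger$, so that $\|u_k(a)\|=w_{r_k}(a)$. Define

$$\sigma_k(a)(Y)=u_k(a)\,(a\wedge Y).$$

This functional is smooth in $a\ne0$ and is unchanged when $a$ is multiplied by a nonzero complex scalar. It satisfies $\sigma_k(a)(ay^T)=0$ and $\sigma_k(a)(F(z))=z_{r_k}$.

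Let $\Pi$ be the orthogonal projector onto the range of $F$. Put $\zeta_k=\sigma_k(a)\Pi$ and $\chi_k(a)=\sigma_k(a)(\mathrm{Id}-\Pi)$. Then $\zeta_k$ does not depend on $a$. For unit $a$, both functionals have norm at most $w_{r_k}(a)$.

*Step 2: an identity.* Fix $x\in\mathbb C^I$ and $y_1,\dots,y_I\in\mathbb C^J$. Let $\phi_k(a)\in\mathbb C^I$ have entries $\sigma_k(a)(e_iy_k^T)$, and let $\Gamma_k=(\partial\phi_{k,i}/\partial\bar a_j)_{ij}$. For $t\in\mathbb C^I$ put

$$\xi=\bar a+\sum_kt_k\phi_k,\qquad G=\frac{\partial\xi}{\partial\bar a}=\mathrm{Id}+\sum_kt_k\Gamma_k,\qquad f=\exp(\xi^T(x-a)).$$

The Piola identity $\sum_j\partial(\operatorname{adj}G)_{ji}/\partial\bar a_j=0$ gives

$$\sum_j\frac{\partial}{\partial\bar a_j}\big(f\operatorname{adj}(G)\phi_k\big)_j=f\det(G)\,\phi_k^T(x-a)+f\operatorname{tr}(\operatorname{adj}(G)\Gamma_k)=\frac{\partial}{\partial t_k}(f\det G).$$

We integrate over $a\in\mathbb C^I$. Since $\phi_k$ is bounded and $\phi_k^Ta=0$, the function $f$ has Gaussian decay. Near zero $\Gamma_k=O(\|a\|^{-1})$, so $f\det G$ is integrable and the flux through a sphere of radius $\rho$ is $O(\rho^I)$. Hence $\int f\det G$ does not depend on $t$. At $t=0$ it equals $\pi^I$. Multiplying by $\exp(-\sum_kt_k\zeta_k(xy_k^T))$, we obtain

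$$\frac1{\pi^I}\int e^{-\|a\|^2+a^Hx+\sum_kt_k\chi_k(a)(xy_k^T)}\det G\ da=e^{-\sum_kt_k\zeta_k(xy_k^T)}.\tag{6}$$

For $S\subset\{1,\dots,I\}$ write $s=|S|$. Let $D_S(a)$ be the coefficient of $\prod_{k\in S}t_k$ in $\det G$. It is multilinear in $(y_k)_{k\in S}$, and $D_S(\lambda a)=\bar\lambda^{-s}D_S(a)$. Scale invariance of $\phi_k$ gives $\Gamma_k\bar a=0$, so $D_S=0$ when $s=I$.

Compare the coefficients of $t_1\cdots t_I$ in (6). In the term containing $D_S$, averaging over the phase of $a$ replaces $e^{a^Hx}$ by $(a^Hx)^s/s!$. Apart from the Gaussian weight, the integrand is then scale invariant. Thus

$$\prod_{k=1}^I\zeta_k(xy_k^T)=(-1)^I\sum_{|S|\le n}\frac1{s!}\,\mathbb E\Big[(a^Hx)^sD_S(a)\prod_{k\notin S}\chi_k(a)(xy_k^T)\Big].\tag{7}$$

*Step 3: the functional.* Let $\Delta_S(a)$ be the functional that sends $\bigotimes_{k\in S}Y_k$ to the value of $D_S(a)$ at $y_k=Y_k^T\bar a$. Define

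$$\Lambda=\bigotimes_{k=1}^I\zeta_k-(-1)^I\sum_{|S|\le n}\frac1{s!}\,\mathbb E\Big[\Delta_S(a)\otimes\bigotimes_{k\notin S}\chi_k(a)\Big].\tag{8}$$

By (7), $\Lambda$ vanishes on the tensors $\bigotimes_kxy_k^T$, which span $\mathsf S_I$. Every term of the sum in (8) contains some $\chi_k$, which vanishes on the range of $F$. Hence $\Lambda(F^{\otimes I}\mathcal X)=x_{r_1\dots r_I}$.

*Step 4: a pointwise bound.* Let $\|a\|=1$ and $\beta_j=(\mathrm{Id}-MM^\dagger)M(e_j)M^\dagger$, where $M=M(a)$. Differentiation of $M^\dagger=(M^HM)^{-1}M^H$ gives $\partial M^\dagger/\partial\bar a_j=M^\dagger\beta_j^H$. Consequently,

$$(\Gamma_k)_{ij}=u_k\beta_j^H\big((a\wedge e_i)\otimes y_k\big),\qquad H_{ij}:=\operatorname{tr}(\beta_j^H\beta_i)=\frac{\partial^2\log\det(M^HM)}{\partial a_i\,\partial\bar a_j}.$$

Expanding $\det G$ in principal minors, we have

$$D_S=\sum_{|L|=s}\ \sum_{i,j:S\to L}\operatorname{sgn}(i)\operatorname{sgn}(j)\prod_{k\in S}(\Gamma_k)_{i(k)j(k)},$$

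where $L\subset\{1,\dots,I\}$ and $i,j$ are bijections. The sums over $j$ and $i$ separate into

$$\sum_j\operatorname{sgn}(j)\bigotimes_{k\in S}\beta_{j(k)}^H\qquad\text{and}\qquad\sum_i\operatorname{sgn}(i)\bigotimes_{k\in S}(a\wedge e_{i(k)}).$$

The squared norm of each is $s!$ times the principal minor on $L$ of a Gram matrix. For the first this matrix is $H$. For the second it is an orthogonal projector of rank $n$, whose principal minors of order $s$ add up to $\binom ns$. Let $\operatorname{tr}_sH$ be the sum of the principal minors of $H$ of order $s$. The Cauchy–Schwarz inequality over $L$ yields

$$\|\Delta_S(a)\|\le s!\,\sqrt{\tbinom ns\operatorname{tr}_sH(a)}\ \prod_{k\in S}w_{r_k}(a).\tag{9}$$

*Step 5: averaging.* On $\mathbb P^n$ consider the closed forms

$$\omega=\tfrac{\mathrm i}{2\pi}\partial\bar\partial\log\|a\|^2,\qquad\Theta=\tfrac{\mathrm i}{2\pi}\partial\bar\partial\log\det(M^HM).$$

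The function $\log(\det(M^HM)/\|a\|^{2R})$ is smooth on $\mathbb P^n$, so $\Theta-R\omega$ is exact. By Stokes' theorem, $\int\Theta^s\wedge\omega^{n-s}=R^s\int\omega^n$. At a unit vector $a$ we have $\binom ns\Theta^s\wedge\omega^{n-s}=(\operatorname{tr}_sH)\,\omega^n$. Hence

$$\mathbb E\operatorname{tr}_sH=\tbinom nsR^s,$$

however close the range of $F$ comes to a rank-1 matrix. With (8), (9) and the Cauchy–Schwarz inequality, this gives

$$\|\Lambda\|\le\Big(1+\sum_{s=0}^n\tbinom Is\tbinom nsR^{s/2}\Big)\Big(\mathbb E\prod_kw_{r_k}^2\Big)^{1/2}.$$

Since $1+\sum_s\binom Is\binom ns=1+\binom{2n+1}{n}\le4^n$, (5) follows. ∎

**Remark 2.** Let $W\subset\mathbb C^{I\times J}$ have dimension $R$, and suppose that

$$\delta(W):=\min_{X\in W,\ \|X\|=1}\operatorname{res}(X)>0.$$

Take for $F$ an isometry onto $W$, so that $w_r\le1/\delta(W)$. Then (5) gives

$$\operatorname{dist}(\mathcal Z,\mathsf S_I)\ge(\delta(W)/4R)^I\|\mathcal Z\|\qquad\text{for all }\mathcal Z\in W^{\otimes I}.$$

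This is a quantitative form of the rank-1 case of [6, Theorem 1.10].

## 4 Lower bound

Theorem 2 does not apply to $X(\cdot)$, because $w_r$ is infinite at $a_r$. However, at each $a$ only one of the weights can be much larger than $1/\mu$. Put $\theta_r(a)=\|a\wedge a_r\|$, the sine of the angle between the unit vectors $a$ and $a_r$.

**Lemma 2** *Let $\mu>0$. For every unit vector $a$ there is an index $r=r(a)$ such that, for all $z$,*

$$\Big(\sum_{s\ne r}|z_s|^2\Big)^{1/2}\le\frac{\sqrt2}{\mu}\|a\wedge X(z)\|,\qquad\theta_r(a)|z_r|\le\frac{\sqrt{3R}}{\mu}\|a\wedge X(z)\|.$$

*Proof.* Let $\Omega$ be the set of $z$ with $\|a\wedge X(z)\|^2<\mu^2\|z\|^2/2$. As the negative set of a Hermitian form, it is empty or connected. On $\Omega$, (2) gives $\operatorname{res}(z)^2<\|z\|^2/2$. So exactly one index $r$ has $|z_r|^2>\|z\|^2/2$, and this index is constant on $\Omega$. If $\Omega$ is empty, choose any $r$.

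The first inequality holds on $\Omega$ by (2), and outside $\Omega$ by definition. The second follows from

$$\theta_r|z_r|\le\|a\wedge X(z)\|+\sum_{s\ne r}|z_s|,$$

since $\mu\le1$ and $1+\sqrt{2(R-1)}\le\sqrt{3R}$. ∎

*Proof of (4).* Put $Q=9R/\mu\ge18$, $C_1=I^{3/2}Q^I\sqrt{\log Q}$ and $\rho=Q^{-3I}$. Call an index tuple *mixed* if its entries are not all equal.

*Step 1: perturbation.* Append $IR$ columns to $X(z)$:

$$F_\rho(z)=[\,X(z),\ \rho z_1\mathrm{Id},\ \dots,\ \rho z_R\mathrm{Id}\,].$$

Theorem 2 applies to $F_\rho$, and $\|a\wedge F_\rho(z)\|^2=\|a\wedge X(z)\|^2+n\rho^2\|z\|^2$. By Lemma 2, with $r=r(a)$, its weights satisfy

$$\sum_{s\ne r}w_s^2\le\frac{2R}{\mu^2},\qquad\sum_sw_s^2\le\frac{5R}{\mu^2}\max(\theta_r,\rho)^{-2}.$$

Every mixed tuple has an entry different from $r(a)$. Therefore

$$\sum_{\text{mixed}}\prod_kw_{r_k}^2\le I\,\frac{2R}{\mu^2}\Big(\frac{5R}{\mu^2}\Big)^n\sum_{r=1}^R\max(\theta_r,\rho)^{-2n}.$$

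For fixed $r$, the variable $\theta_r^{2n}$ is uniformly distributed on $[0,1]$. Hence

$$\mathbb E\max(\theta_r,\rho)^{-2n}=1+2n\log(1/\rho)\le6I^2\log Q.$$

Let $\mathcal X$ be supported on mixed tuples. Summing the squares of (5) and using $12\cdot80^n\le81^I/4$, we find

$$\|\mathcal X\|\le\tfrac12C_1\operatorname{dist}(F_\rho^{\otimes I}\mathcal X,\mathsf S_I).$$

We have $\|F_\rho-F_0\|=\rho\sqrt I$ and $\|F_0\|\le\|F_\rho\|\le Q$, so

$$C_1\|F_\rho^{\otimes I}-F_0^{\otimes I}\|\le C_1I^{3/2}\rho Q^{n}\le I^3Q^{-I}\le1.$$

The perturbation can thus be absorbed on the left: $\|\mathcal X\|\le C_1\operatorname{dist}(F_0^{\otimes I}\mathcal X,\mathsf S_I)$. Neither the appended zero columns nor elements of $\mathsf N_I$ affect this distance. Hence every $\mathcal Z=\sum x_{r_1\dots r_I}E_{r_1}\otimes\cdots\otimes E_{r_I}$ satisfies

$$\sum_{\text{mixed}}|x_{r_1\dots r_I}|^2\le C_1^2\operatorname{dist}(\mathcal Z,\mathsf S_I)^2.\tag{10}$$

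*Step 2: all $K\ge I$.* Let $\mathcal Z\in V^{\otimes K}$ and $\eta=\max_{k<l}\|\mathcal Z-\tau_{kl}\mathcal Z\|$. Expand the first $n$ factors:

$$\mathcal Z=\sum_{\mathbf r}E_{r_1}\otimes\cdots\otimes E_{r_n}\otimes\mathcal Y_{\mathbf r}.$$

For $k>n$, let $\mathcal Y^{(k)}_{\mathbf r,s}$ be the coefficient of $E_s$ when factor $k$ is expanded as well.

Averaging over the permutations of the row indices of factors $1,\dots,n,k$ moves $\mathcal Z$ by at most $n\eta$, since each permutation is a product of at most $n$ transpositions. Apply (10) to these factors, and sum over an orthonormal basis of the remaining ones. This gives

$$\sum_{(\mathbf r,s)\text{ mixed}}\|\mathcal Y^{(k)}_{\mathbf r,s}\|^2\le(C_1n\eta)^2.$$

If $\mathbf r$ is mixed, then $\|\mathcal Y_{\mathbf r}\|^2\le R\sum_s\|\mathcal Y^{(I)}_{\mathbf r,s}\|^2$. If $\mathbf r=(r,\dots,r)$, orthogonal projection of each factor onto $E_r$ gives

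$$\operatorname{dist}(\mathcal Y_{\mathbf r},\mathbb CE_r^{\otimes(K-n)})^2\le R\sum_{k>n}\sum_{s\ne r}\|\mathcal Y^{(k)}_{\mathbf r,s}\|^2.$$

Returning from coefficients to $\mathcal Z$ multiplies squared norms by at most $R^n$. We conclude that $\operatorname{dist}(\mathcal Z,\mathsf N_K)^2\le R^IK(C_1n\eta)^2$, which implies (4). ∎

## 5 Worst case

**Theorem 3** *Let $m\ge I\ge3$ and $d=I(m-1)+1$. There are constants $c,C>0$ and decompositions (1) of a fixed size, indexed by $t\in(0,1]$, such that $\nu\ge c$, $\mu\ge ct^m$, and $\mu\to0$ as $t\to0$. They satisfy $g_K=0$ for $2\le K<I$ and, for all $K\ge2$,*

$$g_K\le C\,K^{d/2}\mu^{\,I-(I-1)/m}.\tag{11}$$

We first show that any subspace without rank-1 matrices can be placed inside a decomposition.

**Lemma 3** *Let $I\ge3$, and let $W\subset\mathbb C^{I\times J_0}$ have dimension $q$ and $\delta(W)>0$. After zero columns are appended, $W$ lies in the space $V$ of a decomposition (1) with*

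$$\nu\ge c,\qquad\mu\ge c\,\delta(W),\qquad\operatorname{dist}(\mathcal Z,\mathsf N_K)\ge c\|\mathcal Z\|\quad(\mathcal Z\in W^{\otimes K},\ K\ge2).$$

*The size of the decomposition, the vectors $a_r$ and the constant $c>0$ depend only on $I,J_0,q$.*

*Proof.* Let $p=\binom{I+1}2+1$. Choose generic unit vectors $a_{jr}\in\mathbb C^I$ for $1\le j\le q$ and $1\le r\le p$. No two are parallel. For fixed $j$, no nonzero quadratic form vanishes at $p-1$ of them, and in particular any $p-1$ of them span $\mathbb C^I$. Put $A_j=[a_{j1},\dots,a_{jp}]$, and let $P_j$ be the orthogonal projector onto $\ker A_j$. No row of $P_j$ is zero.

Let $X_1,\dots,X_q$ be an orthonormal basis of $W$. Let $b_{jr}^T$ be row $r$ of $[A_j^\dagger X_j,\,0,\dots,P_j,\dots,0]$, with $P_j$ in the $j$th of $q$ appended blocks. Take any independent vectors $c_{jr}$. The norms $\|b_{jr}\|$ lie between positive constants, so normalizing them changes only constants, and we omit it. With $D_j=\operatorname{diag}(z_{j1},\dots,z_{jp})$,

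$$X(z)=\Big[\sum_jA_jD_jA_j^\dagger X_j,\ A_1D_1P_1,\ \dots,\ A_qD_qP_q\Big].$$

If $\mathbf 1_j$ is the indicator vector of the $j$th group of indices, then $X(\mathbf 1_j)=[X_j,0]$. So $W\subset V$.

Fix $j,r_0$ and a unit vector $a$ that is parallel to no $a_{jr}$ with $r\ne r_0$. Consider the linear conditions

$$a\wedge A_jD_jv=0\qquad\text{for all }v\in\ker A_j\text{ with }v_{r_0}=0.\tag{12}$$

They hold if the $z_{jr}$, $r\ne r_0$, are all equal. Conversely, (12) says that $a_{jr}\mapsto z_{jr}\,a\wedge a_{jr}$, $r\ne r_0$, extends to a linear mapping $L$. The $2\times2$ minors of $[Lu,\,a\wedge u]$ are quadratic in $u$ and vanish at $p-1$ of our vectors, so they vanish identically. Thus $Lu$ and $a\wedge u$ are always linearly dependent. Since $u\mapsto a\wedge u$ has rank $n\ge2$, $L$ is a scalar multiple of it. Hence the $z_{jr}$, $r\ne r_0$, are equal.

Now let $a$ be any unit vector and $\varepsilon=\|a\wedge X(z)\|$. Let $a_{j_0r_0}$ make the smallest angle with $a$. The angles with all the other vectors are bounded below by a positive constant. By compactness, the conditions (12) are then uniformly injective modulo constant vectors. We apply this with $r_0$ in group $j_0$, and with two different omitted indices in each other group. We obtain

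$$z=\sum_j\gamma_j\mathbf 1_j+\kappa e_{j_0r_0}+v,\qquad\|v\|\le C\varepsilon.\tag{13}$$

It follows that $a\wedge\big([\sum_j\gamma_jX_j,0]+\kappa a_{j_0r_0}b_{j_0r_0}^T\big)$ has norm $O(\varepsilon)$. The appended block $j_0$ shows that $|\kappa|\,\|a\wedge a_{j_0r_0}\|=O(\varepsilon)$. Hence

$$\delta(W)\|\gamma\|\le\Big\|a\wedge\sum_j\gamma_jX_j\Big\|=O(\varepsilon).$$

So $\operatorname{res}(z)=O(\varepsilon/\delta(W))$, and minimizing over $a$ gives $\mu\ge c\,\delta(W)$.

For one fixed $a$ parallel to none of the $a_{jr}$, (13) holds with $\kappa=0$. Then $\|v\|$ and $\|\gamma\|=\|X(z-v)\|$ are $O(\|X(z)\|)$, so $\nu\ge c$.

Finally, the coefficient matrix of $\mathcal Z\in W^{\otimes2}$ is constant on $p\times p$ blocks. At most a fraction $1/p$ of its squared norm is on the diagonal, so $\operatorname{dist}(\mathcal Z,\mathsf N_2)\ge c\|\mathcal Z\|$. The same constant works for all $K$, because $\mathsf N_K\subset\mathsf N_2\otimes V^{\otimes(K-2)}$. ∎

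*Proof of Theorem 3.* Use coordinates $x_0,\dots,x_n$ on $\mathbb C^I$, and put

$$\ell_0=tx_0-x_1-\dots-x_n,\qquad\ell_i=x_i\quad(1\le i\le n).$$

Identify $(\mathbb C^I)^{\otimes m}$ with $\mathbb C^{I\times I^{m-1}}$, the first index being the row index. Let $W_t$ consist of the fully symmetric tensors annihilated by all $\ell_i^{\otimes m}$.

The forms $\ell_i^m$ are independent for every $t\in[0,1]$, since only $\ell_0^m$ contains $x_1^{m-1}x_2$. So $\dim W_t$ is constant and, uniformly in $t$,

$$\operatorname{dist}(X,W_t)^2\le C\sum_i|\ell_i^{\otimes m}(X)|^2\qquad\text{for fully symmetric }X.\tag{14}$$

*The margin.* Let $X\in W_t$ and $a$ have unit norm, and put $\varepsilon=\|a\wedge X\|$. By symmetry, projecting any one index of $X$ onto $a$ moves $X$ by $\varepsilon$. Hence $\|X-\gamma a^{\otimes m}\|\le\sqrt m\,\varepsilon$ for some $\gamma$.

If $\sqrt m\,\varepsilon\le\frac12$, then $|\gamma|\ge\frac12$, and $|\ell_i(a)|^m\le C\varepsilon$ for all $i$. Since $tx_0=\sum_i\ell_i$, we have $\max_i|\ell_i(a)|\ge ct$. Thus $\delta(W_t)\ge ct^m$. Lemma 3 supplies decompositions with $\nu\ge c$ and $\mu\ge ct^m$.

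*An almost null vector.* For a form $f$ of degree $mK$, let $\lambda(f)$ be the coefficient of $(x_1\cdots x_n)^{m-1}$ in the power series

$$t^d\,f(1,x_1,\dots,x_n)\,(t-x_1-\dots-x_n)^{-m}.$$

Let $\mathcal U$ be the fully symmetric tensor with entries $\lambda(x_{i_1}\cdots x_{i_{mK}})$. We view it in $(\mathbb C^{I\times I^{m-1}})^{\otimes K}$, where it is symmetric and fixed by $\tau_{12}$. Since $d=m+n(m-1)$, the entry $\lambda(x_0^{mK})$ is a positive integer. So $\|\mathcal U\|\ge1$.

Contract one factor of $\mathcal U$ with $\ell_i^{\otimes m}$. The entries of the result are $\lambda(\ell_i^mf)$, for monomials $f$ of degree $m(K-1)$. For $i\ge1$ they vanish. For $i=0$ they equal $t^d$ if $f(1,x_1,\dots,x_n)=(x_1\cdots x_n)^{m-1}$, and vanish otherwise. At most $(mK)^{n(m-1)}$ entries are nonzero.

Let $\mathcal Z$ be the orthogonal projection of $\mathcal U$ onto $W_t^{\otimes K}$. It is symmetric. Applying (14) to each factor gives

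$$\eta:=\|\mathcal U-\mathcal Z\|\le C\sqrt K\,(mK)^{n(m-1)/2}\,t^d\le C'K^{d/2}t^d.$$

If $\eta\le\frac12$, then $\|\mathcal Z\|\ge\frac12$ and $\|\mathcal Z-\tau_{12}\mathcal Z\|\le2\eta$, so Lemma 3 gives $g_K\le4\eta/c$. Otherwise $g_K\le2\le4\eta$. Since $\mu\ge ct^m$, this proves (11). It also shows that $g_I\to0$, so $\mu\to0$ by (4).

If $K<I$, then $m(K-1)\le m(n-1)<n(m-1)$. All the contractions vanish, so $\mathcal Z=\mathcal U$ and $g_K=0$. ∎

**Remark 3.** Since $m$ is arbitrary, (11) rules out every exponent below $I$, even if $K$ is allowed to grow as $\mu^{-o(1)}$. The size of the examples depends on $m$. We do not determine the best exponent for one given size, and we have not optimized the powers of $R$ in (4).

## 6 Approximate decomposition

Let $F:\mathbb C^R\to V$ be an isometry, given by an orthonormal basis of $V$. Noisy data yield instead an isometry $\tilde F:\mathbb C^R\to\mathbb C^{I\times J}$ with $\|\tilde F-F\|\le\varepsilon$. We regard $\bar P(F)$ and $\bar P(\tilde F)$ as acting on symmetric coefficient tensors. The *estimated null space* is spanned by the right singular vectors of $\bar P(\tilde F)$ for its $R$ smallest singular values.

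**Theorem 4** *(a) Let $\mu>0$ and $K\ge I$. Every unit vector of the estimated null space lies within $4K\varepsilon/g_K$ of the exact null space. For fixed $I,J,R,K$ this distance is $O(\varepsilon/\mu^I)$.*

*(b) Fix $m\ge I\ge3$ and $K\ge I$. There are decompositions of a fixed size, with $\nu$ bounded below and $\mu\to0$, and perturbations with $\varepsilon=O(\mu^{I-(I-1)/m})$, for which the estimated null space is orthogonal to a nonzero exact null vector.*

*Proof.* (a) We have $\|\bar P(\tilde F)-\bar P(F)\|\le2K\varepsilon$, so the $R$ smallest singular values of $\bar P(\tilde F)$ are at most $2K\varepsilon$. A unit vector $x$ of the estimated null space therefore satisfies $\|\bar P(F)x\|\le4K\varepsilon$. Now use the definition of $g_K$ and Remark 1.

(b) Take a decomposition from Theorem 3, with $R$ terms, margin $\mu$, and $t$ so small that $0<g_K\le\frac12$. Append two zero columns and one more term $E_0=a_0e_{J+1}^T$, with an independent third factor. Here $a_0$ is a fixed unit vector parallel to no $a_r$. As $E_0$ is orthogonal to $V$, $\nu$ stays bounded below.

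The new margin lies between $c\mu$ and $\mu$. The upper bound is clear. For the lower bound, note that

$$\|a\wedge(z_0E_0+X(z))\|^2=\theta_0(a)^2|z_0|^2+\|a\wedge X(z)\|^2.$$

For each $a$, either $\theta_0(a)$ or all the other $\theta_r(a)$ exceed a fixed positive constant. In the first case the right side controls $|z_0|$ and $\mu\operatorname{res}(z)$. In the second it controls $\mu\|z\|$, by Lemma 2.

Put $\varepsilon=g_K$, choose a unit vector $a_0'\perp a_0$, and perturb only the new basis element:

$$\tilde E_0=\cos\varepsilon\ a_0e_{J+1}^T+\sin\varepsilon\ a_0'e_{J+2}^T.$$

Since $\tau_{12}$ does not move column indices, the perturbed mapping splits into orthogonal blocks according to the number of factors $\tilde E_0$. The block without such factors has $R+1$ singular values that are at most $\varepsilon$. The tensor $\tilde E_0^{\otimes K}$ is a right singular vector with singular value $\sin2\varepsilon>\varepsilon$. Its coefficient tensor is an exact null vector of the unperturbed problem, and it is orthogonal to the estimated null space, which now has dimension $R+1$. ∎

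**Remark 4.** The failure in (b) is due to the method. Suppose that $\|x\|=1$ and $\operatorname{res}(\tilde Fx)\le\varepsilon$, as holds when $Fx=E_r$. Then $\operatorname{res}(Fx)\le2\varepsilon$. By (2), $Fx$ lies within $2\sqrt R\,\varepsilon/\mu$ of a multiple of some $E_r$. So the data determine the terms up to noise of order $\mu$. Theorem 4 concerns the null space only; we have not analysed the eigenvalue decomposition that follows it in [1].
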